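# HOW THE NUMBER OF SUPPORT POINTS OF MAXIMIN AND BAYESIAN OPTIMAL DESIGNS GROWS IN TOTALLY POSITIVE MODELS

Claude

*Autonomous unpublished manuscript*

We consider one-parameter regression models whose standardized Fisher information is, on suitable scales, an analytic totally positive translation kernel, and whose design space contains all locally optimal points. The one-parameter logistic, exponential and Michaelis–Menten models are of this type. We prove that the number of support points of the standardized maximin $D$-optimal design never decreases when the parameter interval is enlarged, and that it rises one point at a time. The same holds for the Bayesian $D$-optimal design with a uniform prior. We also determine exactly the largest number of support points that any prior on a given interval can require. In the examples it is read off from the zeros of classical orthogonal polynomials. For the logistic model on an interval of length $B$, these three numbers are asymptotic to $B^2/(8\pi^2)$, $B^2/(16\pi^2)$ and $1.202\ldots e^{B/4}$. In that model, therefore, the maximin design has asymptotically twice as many points as the Bayesian design for the uniform prior, but exponentially fewer than the Bayesian design for some other priors. A prior-free bound is also given for a class of location models with several parameters.

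**1. Support points and prior uncertainty.** Consider a nonlinear regression model with Fisher information $I(x,\theta)$ at the point $x$. A design $\xi$ is a probability measure on the design space, with information matrix $M(\xi,\theta)=\int I(x,\theta)\,d\xi(x)$. The dependence on the unknown $\theta\in\Theta$ is usually removed in one of two ways. A *standardized maximin $D$-optimal design* maximizes

$$\Phi(\xi)=\min_{\theta\in\Theta}\frac{|M(\xi,\theta)|}{\max_{\xi'}|M(\xi',\theta)|},\tag{1.1}$$

and a *Bayesian $D$-optimal design* for a prior $\pi$ maximizes

$$\Psi(\xi)=\int_\Theta\log|M(\xi,\theta)|\,\pi(d\theta).\tag{1.2}$$

For a fixed $\theta$, the number of support points is well understood. In many models a small number suffices for all criteria, which is the de la Garza phenomenon; see [5, 16, 17]. For (1.1) and (1.2), computations going back to Chaloner and Larntz [4] suggest two rules: more uncertainty leads to more support points, and maximin designs have more points than Bayesian designs. Braess and Dette [2] proved that the number of points is unbounded as the uncertainty increases, and they explained the second rule by comparing their sufficient conditions for the two criteria. Their results do not show that the number is monotone, and they give no upper bound by which the two criteria could be compared.

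The present paper addresses three questions for the totally positive one-parameter models of Definition 2.1.

- *Does the number of points increase with the interval?* It does, in unit steps, for the maximin criterion and for uniform and suitably tilted priors (Theorems 3.1 and 4.1).
- *How many points can uncertainty of a given size require?* Theorem 5.1 gives the exact number for every interval. It is also the least number of points with which every design can be matched or improved at all parameter values simultaneously.
- *Which criterion needs more points?* For the logistic model and the uniform prior, the ratio of the two numbers tends to $2$ (Theorems 3.2 and 4.2). For other priors the order is reversed, by an exponential factor.

Several earlier results are close to ours. The maximin problem is a game with a bell-shaped kernel, and the elementary zero counts for such games go back to Karlin [10]. The first threshold in Theorem 5.1 appears, for two-point priors, in Chaloner [3] and Haines [8]; see also Lindsay [13]. Jensen's formula was used in [6, 14] to bound the number of atoms in Gaussian channel and mixture problems, up to constants. For the amplitude-constrained Gaussian channel, Fan, Zou, Gao and Wang [7] recently proved growth in unit steps, together with a counting law predicted in [1]. They determine the direction of each transition from linearized equations, using reflection symmetry and the Gaussian kernel. We show instead that each transition can occur for only one interval length. This argument needs no symmetry, and so it covers the exponential model.

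Section 2 introduces the models. Sections 3 and 4 treat the two criteria, and Section 5 treats arbitrary priors and several parameters. The proofs are in the Appendix.

**2. Preliminaries.**

DEFINITION 2.1. A one-parameter model is called *totally positive* if, after monotone changes of scale in $x$ and in the parameter $\beta$,
$$I(x,\beta)=c(\beta)\,k(\beta-x),\qquad c(\beta)>0,$$
where $k$ is a probability density on $\mathbb R$ with mode $0$ and the following properties:

(i) $k$ is holomorphic in a strip around $\mathbb R$, in which $|k(s)|\le Ce^{-\varepsilon|\operatorname{Re}s|}$ for some $\varepsilon>0$;

(ii) all determinants $\det[k(\beta_j-x_i)]$ with increasing $x_i$ and $\beta_j$ are positive, also when arguments coincide in one of the two variables and the repeated rows or columns are replaced by successive derivatives.

We take $\Theta=[0,B]$ and assume that the design space contains the locally optimal points $x\in[0,B]$.

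EXAMPLE 2.2. Constant factors in $k$ are omitted.

(a) In the binary logistic model with success probability $1/(1+e^{x-\beta})$, we have $k(s)=e^s/(1+e^s)^2$.

(b) In the homoscedastic model with mean $e^{-\beta x}$, the scales $\log\beta$ and $-\log x$ give $k(s)=\exp(2s-2e^s)$.

(c) In the homoscedastic Michaelis–Menten model with mean $x/(x+\beta)$, logarithmic scales give $k(s)=e^{2s}/(1+e^s)^4$.

These kernels and the normal density satisfy (ii), by the total positivity of $e^{x\beta}$ and the composition formula [11]. In (b) and (c), $e^B$ is the ratio $R=\beta_{\max}/\beta_{\min}$.

For measures $\mu$ and $\nu$, put
$$K\mu(\beta)=\int k(\beta-x)\,d\mu(x),\qquad K^*\nu(x)=\int k(\beta-x)\,d\nu(\beta).$$
Lebesgue measure $\lambda$ satisfies $K\lambda=K^*\lambda=1$. Up to constants, the criteria are $\min_{[0,B]}K\xi$ and $\int\log K\xi\,d\pi$.

By (ii), $k'/k$ is strictly decreasing, so $k'(s)$ has the sign of $-s$. Optimal designs are therefore carried by $[0,B]$. By the minimax theorem and the equivalence theorem, for each optimal $\xi$ there is a measure $\nu\ge0$ on $[0,B]$ such that

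$$v:=1-K^*\nu\ge0\ \text{ on }\mathbb R,\qquad v=0\ \text{ on }\operatorname{supp}\xi.\tag{2.1}$$

In the maximin case, $\nu$ is a multiple of a least favorable prior. In the Bayesian case, $d\nu=d\pi/K\xi$, and (2.1) is also sufficient. The function $v$ is analytic and its zeros lie in the convex hull of $\operatorname{supp}\nu$. In particular, optimal designs have finite support.

Let $Z(g)$ be the number of real zeros of $g$, counted with multiplicity, and let $S(\sigma)$ be the number of sign changes of a signed measure $\sigma\ne0$. We use the variation diminishing property [11] in the following form, which holds for $K^*$ as well.

(V) *We have $Z(K\sigma)\le S(\sigma)$. In the case of equality, the sign of $K\sigma$ near $+\infty$ is the last sign of $\sigma$.*

Indeed, write $\sigma$ as an alternating sum of positive measures $\sigma_0,\dots,\sigma_s$ on consecutive intervals. By (ii), all confluent determinants of $K\sigma_0,\dots,K\sigma_s$ are positive, which gives the bound. If there are $s$ zeros, then $K\sigma$ is a multiple of such a determinant, and the coefficient of $K\sigma_s$ gives the sign.

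**3. Standardized maximin $D$-optimal designs.**

THEOREM 3.1. *In a totally positive model, the standardized maximin $D$-optimal design for $[0,B]$ is unique. There are numbers $0=B_0<B_1<B_2<\cdots\to\infty$ such that it has exactly $n$ support points if and only if $B_{n-1}<B\le B_n$.*

The idea of the proof is as follows. The number of atoms can change only when the optimality conditions have a spare double zero. In that situation, the atoms of the design and of the least favorable prior determine each other through order-preserving maps that commute with translations. Sliding one such configuration along another shows that the two coincide. Each transition is thus possible for only one value of $B$, and it cannot be undone later. The proof also shows that the design and the least favorable prior gain their points alternately.

THEOREM 3.2. *In the logistic model of Example 2.2(a), the standardized maximin $D$-optimal design has*
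$$\frac{B^2}{8\pi^2}+O(B\log B)$$
*support points as $B\to\infty$.*

**4. Bayesian $D$-optimal designs.** Call $\tau\in\mathbb R$ *admissible* if $k(s)e^{-\tau s}$ also satisfies condition (i) of Definition 2.1. The value $\tau=0$ is always admissible.

THEOREM 4.1. *In a totally positive model, fix an admissible $\tau$ and let the prior have density proportional to $e^{\tau\beta}$ on $[0,B]$. The Bayesian $D$-optimal design is unique. There are numbers $0=B_0^\tau<B_1^\tau<\cdots\to\infty$ such that it has exactly $n$ support points if and only if $B^\tau_{n-1}<B\le B^\tau_n$.*

In Examples 2.2(b) and (c), a uniform prior on the original scale corresponds to $\tau=1$, which is admissible. Theorems 3.1 and 4.1 thus cover the settings of both tables in [2].

THEOREM 4.2. *In the logistic model of Example 2.2(a), the Bayesian $D$-optimal design for the uniform prior on $[0,B]$ has*
$$(1+o(1))\,\frac{B^2}{16\pi^2}$$
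*support points as $B\to\infty$. Hence the standardized maximin design has asymptotically twice as many.*

**5. Arbitrary priors.** We say that $\xi$ *dominates* $\xi_0$ if $M(\xi,\theta)\ge M(\xi_0,\theta)$ in the Loewner order for all $\theta\in\Theta$.

Lemma A.1 shows that there is exactly one positive measure $\nu$ with $n$ atoms $\beta_1<\dots<\beta_n$ such that

$$\int k^{(j)}\,d\nu=\int k^{(j)}\,d\lambda,\qquad j=0,\dots,2n-1.\tag{5.1}$$

Put $L_n=\beta_n-\beta_1$. We shall see that $0=L_1<L_2<\cdots\to\infty$. Define
$$N^*(B)=\max\{n: L_n<B\}.$$

THEOREM 5.1. *Consider a totally positive model with $\Theta=[0,B]$.*

(i) *For every prior on $\Theta$, every Bayesian $D$-optimal design has at most $N^*(B)$ support points. So does the standardized maximin design.*

(ii) *Every design is dominated by a design with at most $N^*(B)$ support points.*

(iii) *For each $n\le N^*(B)$, there is an $n$-point prior on $\Theta$ whose unique Bayesian $D$-optimal design has exactly $n$ points. This design is dominated by no other design.*

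The main step is to show that the interval needed for $n$ given support points becomes strictly shorter when these points are drawn together. Condition (5.1) describes the limit in which they coalesce.

EXAMPLE 5.2. In Example 2.2, $k^{(j)}/k$ is a polynomial of exact degree $j$ in $p=e^s/(1+e^s)$ for (a) and (c), and in $t=2e^s$ for (b). In these variables, $k\,d\lambda$ is proportional to $dp$ in (a), to $te^{-t}dt$ in (b), and to $p(1-p)\,dp$ in (c). So (5.1) says that $k\,d\nu$ is a classical Gauss quadrature rule.

For example, in the logistic model $L_n=4\operatorname{artanh}t_n$, where $t_n$ is the largest zero of the $n$th Legendre polynomial. In the exponential model, $e^{L_n}$ is the ratio of the extreme zeros of the Laguerre polynomial of degree $n$ with parameter $1$. For $n=2$ this ratio is the known value $2+\sqrt3$.

Table 1 lists the first thresholds. Its last column follows from the asymptotics of the extreme zeros [15]; here $j_0=2.404\ldots$ and $j_1=3.831\ldots$ are the first positive zeros of the Bessel functions $J_0$ and $J_1$.

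TABLE 1
*Some prior requires $n$ support points if and only if $B$ (or $R$) exceeds the entry*

| Model | Polynomials | $n=2$ | $3$ | $4$ | $5$ | $N^*\sim$ |
|---|---|---|---|---|---|---|
| Logistic ($B$) | Legendre | 2.634 | 4.127 | 5.191 | 6.023 | $\frac{j_0}2e^{B/4}$ |
| Exponential ($R$) | Laguerre (1) | 3.732 | 8.291 | 14.74 | 23.11 | $\frac{j_1}4R^{1/2}$ |
| Michaelis–Menten ($R$) | Jacobi (1,1) | 6.854 | 22.96 | 56.44 | 116.2 | $\frac{j_1}2R^{1/4}$ |
| Standard normal $k$ ($B$) | Hermite | 2 | 3.464 | 4.669 | 5.714 | $B^2/16$ |

Comparison of the first row with Theorem 3.2 shows that a Bayesian design can have exponentially more points than the maximin design for the same interval.

REMARK 5.3. If $\pi$ is an empirical distribution, the Bayesian design is the nonparametric maximum likelihood estimate of a location mixture with kernel $k$; see [13]. For a sample of range at most $B$, this estimate therefore has at most $N^*(B)$ components. The bound is attained by some sample, since the weights of the prior in (iii) can be taken rational. For normal mixtures, this is the exact form of the bound $CB^2$ in [14].

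A bound of the kind in (ii) also exists without total positivity and for any number of parameters.

THEOREM 5.4. *Let the design space be $\mathbb R$, and let $\theta=(\beta,\gamma)\in[0,B]\times\Gamma$ with $\Gamma\subset\mathbb R^p$ compact. Assume that $I(x,\theta)$ equals $h(\beta-x,\gamma)h(\beta-x,\gamma)^T$ up to a congruence depending only on $\theta$. Suppose that $h$ is continuous on $\{|\operatorname{Im}s|<d\}\times\Gamma$, holomorphic in $s$ and real for real $s$, that its components are linearly independent for each $\gamma$, and that*
$$|h(s,\gamma)|\le C(d-|\operatorname{Im}s|)^{-\alpha}e^{-\varepsilon|\operatorname{Re}s|}$$
*for some $\alpha,\varepsilon>0$. Then every design is dominated by one with at most $C'e^{\pi B/(4d)}$ support points, where $C'$ does not depend on $B$.*

EXAMPLE 5.5. In the two-parameter logistic model of [4], with location $\beta\in[0,B]$ and slope $\gamma\in[\gamma_0,\gamma_1]\subset(0,\infty)$, we have $h=(1,s)^T/(2\cosh(\gamma s/2))$ and $d=\pi/\gamma_1$. Thus $C'e^{\gamma_1B/4}$ points suffice. This order cannot be improved: apply Theorem 5.1(iii) to the first diagonal entry of $hh^T$ at $\gamma=\gamma_1$.

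**6. Conclusions.** In totally positive one-parameter models, a longer parameter interval never reduces the number of support points of the maximin design or of the Bayesian design for a uniform prior, and the worst case over all priors is known exactly. The rule that maximin designs have more points depends on the prior. In the logistic model it holds with asymptotic factor two for the uniform prior, and it fails for other priors.

Two questions remain open. We have proved the factor two only for the logistic model. For several parameters we have only Theorem 5.4, and we do not know whether the number of points is monotone.

## APPENDIX: PROOFS

**A.1. Two lemmas.** Fix $n\ge1$. We consider two families of measures $\nu$. Each is parametrized by an open subset of $\mathbb R^M$, and each member has certain *marks*.

(G) $\nu$ is positive with exactly $n$ atoms $\beta_1<\dots<\beta_n$. Here $M=2n$, and the marks are the atoms.

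(B) $d\nu=1_{[a,b]}\,e^{\tau\beta}d\beta/K\mu(\beta)$, where $a<b$ and $\mu$ is positive with exactly $n$ atoms $x_1<\dots<x_n$. Here $M=2n+2$, and the marks are $a,x_1,\dots,x_n,b$.

Both families are invariant under translations. In (B), a shift by $c$ also multiplies $\mu$ by $e^{\tau c}$.

For $v=K^*(\lambda-\nu)$ we have

$$Z(v)\le S(\lambda-\nu)\le M.\tag{A.1}$$

This is clear for (G). For (B), the function $e^{\tau\beta}$ is the $K$-transform of a multiple of $e^{\tau x}dx$. By (V), $K\mu-e^{\tau\beta}$ has at most $2n$ zeros, and the endpoints add at most two sign changes.

LEMMA A.1. *Suppose that some member of the family has $Z(v)=M$; for* (G) *this is always so. Then, for every $\zeta\in\mathbb R^M$, exactly one member has $\zeta_1,\dots,\zeta_M$ as the zeros of $v$, listed with multiplicity. Its marks are continuous functions of $\zeta$ that commute with translations, and each mark is strictly increasing in each $\zeta_i$.*

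For (G) these are generalized Gauss rules in the sense of [12]. The lemma holds equally with $K$ in place of $K^*$.

PROOF. In (G), atoms of mass $2/k(0)$ placed far apart give $Z(v)=2n$.

*Step 1.* We claim that two different members satisfy $S(\tilde\nu-\nu)\le M-1$, and that equality with last sign $+$ forces every mark of $\tilde\nu$ to exceed the corresponding mark of $\nu$.

For (G), equality means that the $2n$ atoms interlace strictly, which proves the claim.

For (B), the sign of $\tilde\nu-\nu$ on the common part of the two intervals is that of $K(\mu-\tilde\mu)$. This function vanishes identically or has at most $2n-1$ zeros. The two end pieces add at most two sign changes. Equality with last sign $+$ therefore requires $a<\tilde a$ and $b<\tilde b$, and it requires $K(\mu-\tilde\mu)$ to have $2n-1$ zeros and to be negative after the last one. By (V), the atoms of $\mu$ and $\tilde\mu$ then interlace, with $x_j<\tilde x_j$.

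*Step 2.* Map the pair $(\zeta,\nu)$ to $\zeta$ and the $M$ divided differences $v[\zeta_1],\dots,v[\zeta_1,\dots,\zeta_M]$. This map is continuous, and it is injective by Step 1 and (V). By invariance of domain, the set $O$ of those $\zeta$ for which the required member exists is open. On $O$, this member is unique and depends continuously on $\zeta$.

*Step 3.* Let $\zeta,\tilde\zeta\in O$ differ only in that $\zeta_i<\tilde\zeta_i$, and put $\Pi(x)=\prod_{l\ne i}(x-\zeta_l)$. By (A.1), $v=(x-\zeta_i)\Pi g$ and $\tilde v=(x-\tilde\zeta_i)\Pi\tilde g$ with $g,\tilde g>0$. Thus
$$K^*(\tilde\nu-\nu)=\Pi\cdot[(x-\zeta_i)g-(x-\tilde\zeta_i)\tilde g].$$
The factor $\Pi$ already has $M-1$ zeros, so the bracket has none, and it is positive at $\zeta_i$. By (V) and Step 1, all marks increase strictly.

*Step 4.* By monotonicity and translation equivariance, the marks are 1-Lipschitz in the maximum norm along any segment in $O$. If $O\ne\mathbb R^M$, there is consequently a sequence in $O$ that converges to some $\zeta\notin O$ and has bounded marks. The masses of the corresponding measures are bounded too, since $K^*\nu=1$ at a zero of $v$. A subsequence converges weakly to a measure $\nu$ whose function $v$ has the $M$ zeros $\zeta$.

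In case (G), (A.1) shows that $\nu$ still has $n$ atoms.

In case (B), $Z(v)\ge4$, so $\nu$ is neither zero nor a single atom. Hence $a<b$ in the limit, and the total masses of the measures $\mu$ stay away from $0$ and $\infty$. So $\nu$ has the form (B) with at most $n$ atoms in $\mu$, and with exactly $n$ by (A.1).

In both cases $\zeta\in O$, a contradiction. $\square$

We shall use the lemma in the following form:

$$\tilde\zeta_i\le\zeta_i+\delta\text{ for all }i,\text{ strictly for some }i\ \Longrightarrow\ \text{each mark increases by less than }\delta.\tag{A.2}$$

LEMMA A.2. *Let $s$ and $z$ be integer-valued functions on $(0,\infty)$, with $s$ lower semicontinuous, $z$ upper semicontinuous and $2s\le z\le2s+2$. Call $B$ critical if $z(B)=2s(B)+2$. Assume that $s=s_0$ near $0$, that $s\to\infty$ as $B\to\infty$, and that $s$ takes each value at no more than one critical point. Then $\{s\le n\}=(0,b_n]$ for $n\ge s_0$, where $b_n$ is critical and $s(b_n)=n$. In particular, $b_n$ increases strictly to $\infty$.*

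PROOF. The set $\{s\le n\}$ is closed in $(0,\infty)$, is bounded, and contains all small $B$. A boundary point $B>0$ is a limit of points with $z\ge2n+2$. Hence $2n+2\le z(B)\le2s(B)+2\le2n+2$, so $B$ is critical with $s(B)=n$. There is thus exactly one boundary point. $\square$

For both criteria, the design has one point when $B$ is small. Indeed, $k(0)-k=K(k(0)\lambda-\delta_0)$ has at most two zeros, so $k''(0)<0$. For small $B$, the function $v$ in (2.1) is then strictly convex on $[0,B]$.

**A.2. Proof of Theorem 3.1.** Divide an optimal design and a least favorable prior by the value of the game. This gives measures $\mu$ and $\nu$ of equal mass such that (2.1) holds and
$$u:=K\mu-1\ge0\ \text{ on }[0,B],\qquad u=0\ \text{ on }\operatorname{supp}\nu.$$
Let $x_1<\dots<x_n$ and $\beta_1<\dots<\beta_\ell$ be their atoms.

All $x_j$ lie in $[\beta_1,\beta_\ell]$, so $u$ decreases strictly to the right of $\beta_\ell$. Hence $\beta_\ell=B$, and likewise $\beta_1=0$. It follows that $v'(0)<0<v'(B)$, so the $x_j$ lie in $(0,B)$. Therefore $u$ has simple zeros at $0$ and $B$, no zeros outside $[0,B]$, and zeros of even order inside. With (V),

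$$2\ell-2\le Z(u)\le2n,\qquad 2n\le Z(v)\le2\ell.\tag{A.3}$$

In particular, $\ell\in\{n,n+1\}$.

*Uniqueness.* Given two optimal measures $\mu$, apply (A.3) to their average. Their difference has at most $n-1$ sign changes, while its transform vanishes at $\ell\ge n$ points. So the difference is zero. Similarly, the difference of two optimal measures $\nu$ has at most $\ell-1\le n$ sign changes, while its transform has $2n$ zeros. So $\nu$ is unique as well. By compactness, $\mu$ and $\nu$ depend continuously on $B$.

We apply Lemma A.2 with $s=n+\ell-1$ and $z=Z(u)+Z(v)$. The number of atoms is lower semicontinuous, and $z$ is upper semicontinuous by Hurwitz's theorem. The inequalities for $z$ follow from (A.3), and $s=2$ for small $B$. Each atom of $\nu$ has mass at most $1/k(0)$, and $\nu(\mathbb R)=\int K\mu\,d\lambda\ge B$. Hence $s\to\infty$.

It remains to compare two critical configurations with the same $s$, and hence with the same $n$ and $\ell$. Criticality means that $Z(u)=2n$ and $Z(v)=2\ell$. The zeros of $u$ and $v$ are then the lists
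$$(\beta_1,\beta_2,\beta_2,\dots,\beta_{\ell-1},\beta_{\ell-1},\beta_\ell)\quad\text{and}\quad(x_1,x_1,\dots,x_n,x_n),$$
with one further pair $(y,y)$. This pair belongs to the first list if $\ell=n$, and to the second if $\ell=n+1$. By Lemma A.1 for (G), the first list determines the $x_j$ and the second determines the $\beta_l$.

Translate the second configuration so that $\tilde y=y$. Let $\delta$ be the largest of all differences $\tilde x_j-x_j$ and $\tilde\beta_l-\beta_l$, and suppose that $\delta>0$. By (A.2), the atoms determined by the list containing $y$ increase by less than $\delta$. The other list consists of these atoms only. So, by (A.2) again, the remaining atoms also increase by less than $\delta$. This contradicts the definition of $\delta$.

Thus $\delta\le0$. Exchanging the two configurations shows that they coincide, and in particular they have the same length $\beta_\ell-\beta_1$. Lemma A.2 now applies. Since $n=\lceil s/2\rceil$, the theorem holds with $B_n=b_{2n}$. $\square$

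**A.3. Proof of Theorem 4.1.** By strict concavity, $K\xi$ is the same on $[0,B]$ for all optimal designs. By (V), the design is unique, and hence it is continuous in $B$.

Put $\mu=\xi\int_0^Be^{\tau\beta}d\beta$. Then the measure $\nu$ in (2.1) belongs to family (B), with $n=|\operatorname{supp}\xi|$. We apply Lemma A.2 with $s=n$ and $z=Z(v)$. Semicontinuity follows as before, and $2n\le z\le2n+2$ by (A.1).

At a critical $B$, the zeros of $v$ are $(x_1,x_1,\dots,x_n,x_n,y,y)$ for some $y$. Take two critical configurations with the same $n$, translated so that $\tilde y=y$. If $\delta=\max_j(\tilde x_j-x_j)>0$, then (A.2) for family (B) gives $\tilde x_j-x_j<\delta$ for all $j$, which is impossible. By symmetry, $\tilde x_j=x_j$ for all $j$. The two lists of zeros thus agree, and by Lemma A.1 so do the two intervals.

Finally, we show that $n\to\infty$. Since $v\ge0$, the measure $\nu$ has uniformly bounded mass on unit intervals. So there is an $L$, independent of $B$, with $\int_{|\beta-x|>L}k(\beta-x)\,d\nu\le\frac12$ for all $x$. For $|\beta-x_j|\le L$ we have $K\mu(\beta)\ge c\,\mu([x_j-1,x_j+1])$. The equation $K^*\nu(x_j)=1$ now gives

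$$\mu([x_j-1,x_j+1])\le Ce^{\tau x_j}.\tag{A.4}$$

By the Cauchy–Schwarz inequality,
$$B^2\le\nu([0,B])\int_0^Be^{-\tau\beta}K\mu(\beta)\,d\beta\le C(B+1)\,n.\qquad\square$$

**A.4. Proof of Theorem 5.1.** We begin with a comparison of Chebyshev–Markov type. Let $\nu\ge0$ be such that $1-K^*\nu$ vanishes on a list $\zeta\in\mathbb R^{2n}$, and let $\nu_\zeta$ be the member of (G) with these zeros. If $\nu\ne\nu_\zeta$, then $S(\nu-\nu_\zeta)\ge2n$ by (V). This forces $\nu$ to have mass strictly on both sides of the support of $\nu_\zeta$.

With $\zeta=0$, this gives $L_n<L_{n+1}$. If the $L_n$ were bounded, the measures in (5.1) would have bounded support and mass. A weak limit would satisfy $K^*\nu\equiv1$, which is impossible for a finite measure.

Now let $n\ge2$ and $x_1<\dots<x_n$. For $\rho\ge0$, let $D(\rho)$ be the distance between the extreme atoms of $\nu_\zeta$ for $\zeta=\rho(x_1,x_1,\dots,x_n,x_n)$. The function $D$ is continuous and $D(0)=L_n$. We claim that it is strictly increasing. It suffices to prove $D(\tilde\rho)>D(\rho)$ when $\tilde\rho>\rho>0$ and $\tilde\rho$ is close to $\rho$.

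Translate the second rule so that $\tilde\beta_1=\beta_1$. The double zeros $y_j$ of $v$ and $\tilde y_j$ of $\tilde v$ are then close to each other, and $d_j=\tilde y_j-y_j$ is strictly increasing in $j$. Both $v$ and $\tilde v$ are nonnegative and have no other zeros. Consider $g=v-\tilde v=K^*(\tilde\nu-\nu)$.

If $d_j\ne0$, then $g(y_j)<0<g(\tilde y_j)$. If $d_j=0$, then $g$ has a double zero at $y_j$. From left to right, these signs come in pairs $(+,-)$ while $d_j<0$, and in pairs $(-,+)$ once $d_j>0$. So $g$ has at least $2n-1$ zeros, unless $d_1<0<d_n$. In that case it has at least $2n-2$ zeros to the left of $\tilde y_n$.

The measure $\tilde\nu-\nu$ has at most $2n-1$ atoms, so $Z(g)\le S(\tilde\nu-\nu)\le2n-2$. Hence the second case occurs with equality, and $g>0$ on $[\tilde y_n,\infty)$. By (V), there are exactly $2n-1$ atoms and the last one is positive. This means $\tilde\beta_n>\beta_n$, and the claim follows.

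(i) If (2.1) holds with $n\ge2$ distinct zeros $x_j$, the comparison gives $B\ge D(1)>L_n$.

(ii) Let $\xi$ maximize $\min_{[0,B]}(K\xi-K\xi_0)$ among designs on $[0,B]$. The maximum is nonnegative, because $\xi_0$ can be moved into $[0,B]$ without loss. By the minimax theorem, $\xi$ is carried by the global maxima of $K^*\nu$ for some measure $\nu\ge0$ on $[0,B]$. After scaling $\nu$, (2.1) holds, and we conclude as in (i).

(iii) Let $L_n<B$ and choose $\rho>0$ with $D(\rho)<B$. After a translation, we have an $n$-point measure $\nu$ on $[0,B]$ for which $v\ge0$ has exactly $n$ distinct zeros. Let $\xi$ be any design with these zeros as its support. Then $d\pi=K\xi\,d\nu$ is a probability measure, and $\xi$ is optimal for $\pi$ by (2.1).

Any other optimal design has the same values $K\xi$ at the $n$ atoms of $\nu$. It is therefore carried by the same $n$ zeros, and it equals $\xi$ by (V). A dominating design would be optimal too, so there is no other. The weights of $\pi$ are an invertible linear function of those of $\xi$, so they can be made rational. $\square$

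**A.5. Proof of Theorem 3.2.** Here $k(s)=1/(4\cosh^2(s/2))$ and $K=K^*$. Put
$$\kappa(s)=-k(s+i\pi)=\frac1{4\sinh^2(s/2)},\qquad w=e^t.$$
Let $\sigma$ be positive with $n$ atoms $x_j$, and suppose that $1-K\sigma$ has $2n$ real zeros $z_i$. This function is rational in $w$ and equals $1$ at $w=0$ and at $w=\infty$. Hence $\sum z_i=2\sum x_j$ and

$$1-K\sigma(t)=\frac{\prod(w-e^{z_i})}{\prod(w+e^{x_j})^2}.\tag{A.5}$$

Consequently,
$$U_\sigma(t):=1-K\sigma(t+i\pi)=1+\int\kappa(t-x)\,d\sigma(x)=\frac{\prod2\cosh((t-z_i)/2)}{\prod4\sinh^2((t-x_j)/2)}.$$
The functions $\log(2\cosh\frac s2)-\frac{|s|}2$ and $\log|2\sinh\frac s2|-\frac{|s|}2$ have integrals $\pi^2/6$ and $-\pi^2/3$ over $\mathbb R$. It follows that

$$\int\log U_\sigma\,dt=\pi^2n+\tfrac12\sum z_i^2-\sum x_j^2.\tag{A.6}$$

Take $B=B_n=2A$ and center the interval at $0$. This is a critical configuration with $\ell=n+1$. By uniqueness it is symmetric, so $y=0$. Apply (A.6) to $\mu$ and to $\nu$, with the lists of zeros from A.2, and add. All squares cancel except those of the endpoints, and we obtain
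$$A^2=\pi^2(2n+1)-\int\log U_\mu\,dt-\int\log U_\nu\,dt.$$

Both integrals are nonnegative, so $A=O(\sqrt n)$. Comparison with the uniform design shows that $m:=\mu(\mathbb R)=\nu(\mathbb R)=O(A)$.

On $|t|\le A+1$, use $U_\mu^{1/4}\le1+m^{1/4}\sum_j\kappa(t-x_j)^{1/4}$, the integrability of $\kappa^{1/4}$ and Jensen's inequality. For $|t|>A+1$, use $U_\mu\le1+Cme^{A-|t|}$. The same bounds apply to $U_\nu$, and they show that both integrals are $O(\sqrt n\log n)$.

Thus $B_n^2=8\pi^2n+O(\sqrt n\log n)$, and Theorem 3.1 gives the assertion. $\square$

**A.6. Proof of Theorem 4.2.** By Theorem 4.1, it suffices to prove $n\sim A^2/(4\pi^2)$ for $B=B_n^0=2A$. We center the interval at $0$ and write
$$f=K\mu,\qquad u=f-1,\qquad g=1_{[-A,A]}/f,\qquad r(t)=A-|t|.$$
Then $v=K(\lambda-g\lambda)$. By symmetry, the zeros of $v$ are $(x_1,x_1,\dots,x_n,x_n,0,0)$. Equality in (A.1) shows that $u$ has $2n$ simple zeros $z_i$ in $(-A,A)$, so (A.5) applies to $\mu$.

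By (A.4), $\mu$ has bounded mass on unit intervals, and so does $g\lambda$. Since $|f'|\le f$, it follows that $f\asymp1$ on $[-A,A]$. We also have

$$|k(t+iy)|\le C(\pi-|y|)^{-2}e^{-|t|},\qquad |u(t+iy)|+|v(t+iy)|\le C(\pi-|y|)^{-2}\tag{A.7}$$

for $|y|<\pi$. The proof studies the function
$$F(z)=-u(z-i\pi)\,v(z)=U_\mu(z)\,v(z),$$
in which the poles of $U_\mu$ are cancelled by zeros of $v$.

*Step 1: the size of $F$.* By (A.5),

$$(\log|u|)''=-\sum\kappa(t-z_i)-2\sum k(t-x_j)\tag{A.8}$$

on the real line. So $f'$ has exactly one zero $m_i$ in each interval $(z_i,z_{i+1})$, this zero is simple, and there are no other real zeros. With $w=e^z$, put
$$D_1=(w+e^{-A})(w+e^A)\prod_{i=1}^{2n-1}(w+e^{m_i}),\qquad D_2=(w-1)^2\prod_{j=1}^n(w-e^{x_j})^2.$$
Integration by parts gives $v=1+\int e^t(w+e^t)^{-1}dg(t)$. Therefore
$$P(w):=\frac{vD_1}{D_2}=\int\frac{D_1(-e^t)}{D_2(-e^t)}\,\frac{e^t\,dg(t)}{w+e^t},$$
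because the difference of the two sides is a rational function without poles that vanishes at infinity.

The measure in this integral has constant sign, and $P\sim1/w$ at infinity. So $P(w)=\int d\sigma(s)/(w+s)$ for a probability measure $\sigma$ on $[e^{-A},e^A]$. By interlacing, $Q(w)=\prod(w+e^{m_i})/\prod(w+e^{z_i})$ has such a representation too. Moreover,
$$F=\frac{(w-1)^2}{(w+e^{-A})(w+e^A)}\cdot\frac{P(w)}{Q(w)}.$$
These representations show that the derivative of $\log P(e^t)$ lies in $[-1,0]$, that $P(e^t)\asymp e^{-t}$ for $t\ge A$, and that $|P(e^{t+iy})|\asymp P(e^t)$ for $|y|\le y_0<\pi$. The same holds for $Q$.

Define $\Lambda(t)=r(t)-\log(P/Q)(e^t)$ for $|t|\le A$, and extend it by constants. Then $\Lambda$ is even and 2-Lipschitz, $-C\le\Lambda\le2r+C$ on $[-A,A]$, and

$$|F(t+iy)|\asymp e^{-\Lambda(t)}\tag{A.9}$$

for $|y|\le y_0<\pi$, outside any fixed neighborhood of $0$. The upper bound also holds near $0$.

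*Step 2: the zeros of $u$ have gaps $O(\sqrt A)$.* By (A.7) and (A.9), $-CA\le\log|u|\le C$ for $\pi/4\le\operatorname{Im}z\le3\pi/4$. Since $\log|u|$ is harmonic there,

$$|(u'/u)(t+i\pi/2)|\le CA.\tag{A.10}$$

By the two-constants theorem, we also get $\max|u|\ge e^{-CA}$ on every real unit interval.

On $[-A,A]$, the right side of (A.8) is at most $-c$, because $f\asymp1$ and the atoms of $\mu$ are bounded. Consider a zero-free subinterval of large length $l$. On the unit interval at one of its ends, $\log|u|\le C-c'l^2$. Hence $l=O(\sqrt A)$.

*Step 3: an identity.* The principal part of $k(z-t)U_\mu(z)$ at $z=t+i\pi$ is that of
$$-u(t)k(z-t)+\tfrac12u'(t)\tanh\tfrac{z-t}2.$$
It follows that
$$F(z)-\int g(t)\Big[u(t)k(z-t)-\tfrac12u'(t)\tanh\tfrac{z-t}2\Big]dt$$
is a rational function of $w$, bounded at infinity, with poles at most at the points $e^{x_j}$. It has no poles there, so it is constant.

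Now use $gu'=(\log f)'$ on $(-A,A)$, integrate by parts, and note that $F(+\infty)=1$. This gives
$$F(z)=1-\int_{-A}^Ak(z-t)\,(q+\psi(t))\,dt,$$
where $q=-\log f(A)$ is positive and bounded, and $\psi=\log f+1/f-1\asymp u^2$.

Put $p=1-q$ and $E_\pm(x)=(e^{A+x}\pm1)^{-1}+(e^{A-x}\pm1)^{-1}$. We evaluate the identity at a real $x$, and at the point $z_i+i\pi$, where $F$ vanishes:

$$F(x)=p+qE_+(x)-\int_{-A}^A k(x-t)\psi(t)\,dt,\tag{A.11}$$
$$0=p-qE_-(z_i)+\int_{-A}^A\kappa(z_i-t)\psi(t)\,dt.\tag{A.12}$$

The last integral converges because $\psi$ has a double zero at $z_i$.

Since $F(0)=0$, (A.11) gives $p\ge-Ce^{-A}$. Using (A.12) with $z_i=O(\sqrt A)$ gives $p\le e^{-A+o(A)}$. By (A.9) and (A.11),

$$\Lambda\ge r-o(A)\quad\text{on }[-A,A].\tag{A.13}$$

Next, add (A.12) to (A.11) at $x=z_i$, for a zero with $r(z_i)\ge1$. We have $\kappa-k=\sinh^{-2}$ and $E_--E_+\le Ce^{-2r}\le Ce^{-\Lambda}$ at this point. Hence
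$$\int_{-A}^A\frac{\psi(t)\,dt}{\sinh^2(z_i-t)}\le C\big(e^{-\Lambda(z_i)}+e^{-A}\big).$$
Put $\Lambda^*=\min(\Lambda,A)$. Step 2 now shows that, uniformly in $t\in\mathbb R$,

$$\int_t^{t+1}(|u|+|1-g|)\le e^{-\Lambda^*(t)/2+o(A)}.\tag{A.14}$$

*Step 4: the sizes of $u$ and $v$.* The function $\Lambda^*/2$ is 1-Lipschitz. So (A.7) and (A.14) give $|v|\le e^{-\Lambda^*/2+o(A)}$ on the line $y=\pi-1/A$, where also $|u|\le CA^2$. On the real line we have (A.14) and $v\le F\le Ce^{-\Lambda^*}$.

Apply Poisson's inequality for $\log|u|$ and $\log|v|$ in the strip between these two lines, using Jensen's inequality on unit intervals. Uniformly in $t$, and in $y$ in compact subsets of $(0,\pi)$, we obtain

$$\log|u(t+iy)|\le-\frac{\Lambda^*}2+\frac{\Lambda^*y}{2\pi}+o(A),\qquad \log|v(t+iy)|\le-\Lambda^*+\frac{\Lambda^*y}{2\pi}+o(A).\tag{A.15}$$

On the other hand, $|u(t+iy)|\,|v(t+i(\pi-y))|\asymp e^{-\Lambda}$ by (A.9). So both estimates in (A.15) are equalities wherever $\Lambda\le A$.

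Fix a small $\varepsilon>0$. Let $\mathcal J$ be the maximal subinterval of $[-(1-\varepsilon)A,-\varepsilon A]$ that starts at the left endpoint and on which $\Lambda\le(1-\varepsilon)A$. The function $\log|u|$ is harmonic for $0<y<\pi$, so we may differentiate its asymptotic formula. For $t\in\mathcal J$ this gives

$$(u'/u)(t+iy)=-\frac{i\Lambda(t)}{2\pi}+o(A).\tag{A.16}$$

*Step 5: the slope of $\Lambda$.* On $\mathcal J$ we have $\Lambda\ge\varepsilon A/2$ by (A.13). By (A.15) and Poisson's inequality, $u\to0$ uniformly for $t$ near $\mathcal J$ and $|y|\le3\pi/4$. So $g=1/f$ is holomorphic and bounded there.

For $-\pi<\operatorname{Im}z<0$, put $V(z)=v(z+i\pi)=1+\int\kappa(z-t)g(t)\,dt$. By the Plemelj formula, $V$ continues across $\mathcal J$, with a uniform bound, and
$$V(z)=v(z-i\pi)+2\pi i\,u'(z)/f(z)^2\qquad(0<\operatorname{Im}z<3\pi/4).$$
By Step 4, the first term is exponentially smaller than $u$. Together with (A.16), this gives

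$$(V/u)(t+iy)=\Lambda(t)+o(A)\qquad(0<y<3\pi/4),\tag{A.17}$$

locally uniformly in $y$. Hence $\log|V(t+iy)|=-\Lambda/2+\Lambda y/(2\pi)+o(A)$ on both sides of the real line.

The same relation holds in mean across the line. Indeed, a sequence of subharmonic functions that is bounded above and converges almost everywhere to a finite limit converges in $L^1_{\rm loc}$; see [9], Theorem 4.1.9. For $t\in\mathcal J$, put
$$J(t)=\int_{-\pi/2}^{\pi/2}\log|V(t+iy)|\,dy+\int_0^{\pi/2}\log|F(t+iy)|\,dy.$$
Then $\int_t^{t+1}J=-\pi\Lambda(t)+o(A)$ uniformly.

By the Cauchy–Riemann equations, $J'(t)$ is the sum of the increments of $\arg V$ and $\arg F$ along the two vertical segments. It is continuous, except for upward jumps by multiples of $2\pi$ where the first segment crosses zeros of $V$. We have $F(t)>0$ and
$$F(t+i\pi/2)=-\overline{u(t+i\pi/2)}\,V(t-i\pi/2).$$
By (A.17),
$$J'(t)\equiv\pi+\arg(V/u)(t+i\pi/2)\equiv\pi+o(1)\pmod{2\pi}.$$

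Thus $-J'/\pi$ is within $o(1)$ of an odd integer, and this integer is nonincreasing in $t$. Since $\Lambda$ is 2-Lipschitz, the integer can be $3$ or more only on an initial part of $\mathcal J$ of length $o(A)$. Elsewhere it is at most $1$.

At the left endpoint of $\mathcal J$ we have $\Lambda\le2\varepsilon A+C$. Therefore $\Lambda\le r+\varepsilon A+o(A)$ on $\mathcal J$. In particular, $\mathcal J$ contains all $t<0$ with $\varepsilon A\le r(t)\le(1-3\varepsilon)A$. By (A.13), $\Lambda=r+O(\varepsilon A)$ there.

*Step 6: counting.* By (A.5), the argument of $u$ decreases by $2\pi n$ along the line $\operatorname{Im}z=\pi/2$. On this line, $u'/u$ decays exponentially in $|t|-A$ for $|t|>A+C$. Using (A.10), (A.16) and symmetry, we get
$$2\pi n=-\int\operatorname{Im}\frac{u'}u\Big(t+\frac{i\pi}2\Big)dt=\frac1{2\pi}\int_{-A}^Ar(t)\,dt+O(\varepsilon A^2)=\frac{A^2}{2\pi}+O(\varepsilon A^2).$$
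Letting $A\to\infty$ and then $\varepsilon\to0$ completes the proof. $\square$

**A.7. Proof of Theorem 5.4.** We may assume that $I=hh^T$. Add the points $\pm\infty$ to the design space, with zero information. Given $\xi_0$, let $\xi$ maximize
$$\min_{|c|=1,\ \theta\in\Theta}c^T\big(M(\xi,\theta)-M(\xi_0,\theta)\big)c.$$
The maximum is nonnegative, so $\xi$ dominates $\xi_0$. By the minimax theorem, $\xi$ is carried by the global maxima of
$$g(x)=\int\big(c^Th(\beta-x,\gamma)\big)^2\,d\nu(c,\beta,\gamma)$$
for some nonzero measure $\nu\ge0$. We scale $\nu$ so that $\max g=1$.

By compactness and linear independence, $\int_0^1(c^Th(s,\gamma))^2ds\ge c_0>0$. Integrating $g\le1$ over $[t-1,t+1]$ gives $\nu\{t\le\beta\le t+1\}\le2/c_0$. Consequently, $|g(z)|\le C(d-|\operatorname{Im}z|)^{-2\alpha}$, and $g\le\frac12$ on the real line outside $(-L,B+L)$. Here $C$ and $L$ do not depend on $B$.

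Put $w=e^{\pi(z+L)/(2d)}$, $W=e^{\pi(B+2L)/(2d)}$ and $H(w)=1-g(z)$. Then $|H(w)|\le C(|w|/\operatorname{Re}w)^{2\alpha}$ in the right half-plane, and $H(1),H(W)\ge\frac12$. The support points of $\xi$ give zeros $w_j\in(1,W)$ of $H$.

The function $H(w)/w^{2\alpha}$ is bounded by a constant $C_1$ for $\operatorname{Re}w>\frac12$. Dividing by the Blaschke factors of this half-plane and evaluating at $w=1$ gives $\frac12\le C_1\prod(1-1/w_j)$. So $\sum1/w_j\le\log(2C_1)$. The same argument for $H(W/w)$ gives $\sum w_j/W\le\log(2C_1)$.

Since $1/w_j+w_j/W\ge2/\sqrt W$, there are at most $\sqrt W\log(2C_1)$ support points. $\square$

## REFERENCES

[1] ABBOTT, M. C. and MACHTA, B. B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* **176** 214–227.

[2] BRAESS, D. and DETTE, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *Ann. Statist.* **35** 772–792.

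[3] CHALONER, K. (1993). A note on optimal Bayesian design for nonlinear problems. *J. Statist. Plann. Inference* **37** 229–235.

[4] CHALONER, K. and LARNTZ, K. (1989). Optimal Bayesian design applied to logistic regression experiments. *J. Statist. Plann. Inference* **21** 191–208.

[5] DETTE, H. and SCHORNING, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. *Ann. Statist.* **41** 1260–1267.

[6] DYTSO, A., YAGLI, S., POOR, H. V. and SHAMAI, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inform. Theory* **66** 2006–2022.

[7] FAN, L., ZOU, J., GAO, J. and WANG, J. (2026). Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808.

[8] HAINES, L. M. (1995). A geometric approach to optimal design for one-parameter non-linear models. *J. Roy. Statist. Soc. Ser. B* **57** 575–598.

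[9] HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

[10] KARLIN, S. (1959). *Mathematical Methods and Theory in Games, Programming, and Economics* **2**. Addison-Wesley, Reading, MA.

[11] KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

[12] KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Wiley, New York.

[13] LINDSAY, B. G. (1983). The geometry of mixture likelihoods, Part II: The exponential family. *Ann. Statist.* **11** 783–792.

[14] POLYANSKIY, Y. and WU, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

[15] SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

[16] YANG, M. (2010). On the de la Garza phenomenon. *Ann. Statist.* **38** 2499–2524.

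[17] YANG, M. and STUFKEN, J. (2012). Identifying locally optimal designs for nonlinear models: A simple extension with profound consequences. *Ann. Statist.* **40** 1665–1681.
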